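\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\0}{\mathbf{0}}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{\textbf{Characterizing nonconvex boundaries:\\ A short proof via translation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Ma, Xia, and Zhang that a closed set
  with an exterior cone condition has the same topological and
  scalarization-implied boundaries. Each inclusion comes down to one line of
  inequalities. In particular, interior points are excluded by translating them
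  along the search direction, which uses no property of the cone and avoids a
  normalization left unverified in the original proof. The argument works in
  every normed space. It yields the $\mathbb{L}^{2}$ version of the theorem and
  a corrected version for bounded continuous functions, where we show that the
  original formulation fails.
\end{abstract}

\section{Introduction}\label{sec:1}

Many sets in optimization and game theory are known only implicitly and have no
reason to be convex; the set of equilibrium values of a nonzero-sum game is one
example (see [Feinstein--Rudloff--Zhang, 2022] \cite{FRZ22}). One would like to
recover the boundary of such a set from scalar optimization problems. Linear
objectives, as in [Gass--Saaty, 1955] \cite{GS55}, suffice for convex sets. The
method of [Pascoletti--Serafini, 1984] \cite{PS84}, which slides an ordering
cone along a line, also reaches nonconvex Pareto fronts; see [Eichfelder, 2008]
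\cite{E08} for an account.

In [Ma--Xia--Zhang, 2025] \cite{MXZ25}, this method is localized. The cone is
truncated, its axis varies, and the distance it may travel is capped. A
maximizer is kept only if raising the cap leaves the optimal value unchanged.
Their main theorem, \cite[Thm.~3.3]{MXZ25}, states that under an exterior cone
condition the points kept are exactly the boundary points. Our aim is to
simplify their proof, which is the only one known to us.

The delicate half of that proof shows that no interior point is kept. There, the
point is perturbed by a vector from a smaller cone. Since a truncated cone is
not closed under addition, room for the perturbation must first be made by
changing the scalarized problem. We instead move the point and the cone
together, by the same vector. Their relative position stays the same, so there
is nothing to estimate.

Both ingredients of our proof have precedents. To show that boundary points are
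kept, we place the vertex of the cone at the given point. This is the choice
made in \cite{MXZ25} and, for untruncated cones, in \cite{PS84,E08}; we only
shorten the verification. For the converse, we borrow the translation property
$\varphi(f+tb)=\varphi(f)+t$ of the Gerstewitz functionals studied in
[Gerth--Weidner, 1990] \cite{GW90}. See [Weidner, 2018] \cite[\S3]{W18} for this
property and its history, and [Weidner, 2017] \cite[Thm.~1]{W17} for the link
between these functionals and the Pascoletti--Serafini problem. Our observation
is that the property survives the cap as an inequality between consecutive
levels, and that this inequality alone excludes interior points. None of the
cited results is needed in the proofs below.

Section \ref{sec:2} fixes notation, and Section \ref{sec:3} states and proves
the theorem. The remaining sections are complements: Section \ref{sec:4}
compares the two proofs, Section \ref{sec:5} treats normed spaces, and Section
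\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Let $D\subset\mathbb{R}^{m}$, $m\geq1$, be nonempty and closed, so that
$\pd D=D\setminus\Int D$. Write $\overline{B}(r)$ for the closed Euclidean ball
of radius $r$ about $\0$. Following \cite{MXZ25}, for a unit vector $b$ and
$\eta\in(0,1]$ we use the \textsl{circular cone}
\begin{equation}\label{2.1}
  K_{b}(\eta):=\{\beta:\;(1-\eta)\|\beta\|\leq\langle\beta,b\rangle\}
\end{equation}
and its truncations, the \textsl{spherical cones}
\begin{equation*}
  K^{r}_{b}(\eta):=\overline{B}(r)\cap K_{b}(\eta),\qquad
  \breve{K}^{r}_{b}(\eta):=\overline{B}(r)\cap\Int K_{b}(\eta).
\end{equation*}
The set $K=K_{b}(\eta)$ is a convex cone, and $b\in\Int K$ because $1-\eta<1$.
Consequently,
\begin{equation}\label{2.2}
  yb+K\subset\Int K,\quad y>0,
\end{equation}
since the left side lies in $y\Int K+K$, which is an open subset of $K$.

\section{Boundary characterization by way of translation}\label{sec:3}

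The hypothesis is the exterior cone condition of \cite[Assumption~3.1]{MXZ25}.

\begin{assumption}\label{as:1}
For some $r>0$ and $\eta\in(0,1]$, each $f\in\pd D$ admits a unit vector
$\nu_{f}$ with
\begin{equation}\label{3.1}
  (f+\breve{K}^{r}_{\nu_{f}}(\eta))\cap D=\emptyset.
\end{equation}
\end{assumption}

Put $\epsilon=r/3$. Given a base $a\in\mathbb{R}^{m}$, a unit vector $b$, and an
integer level $k\geq1$, the \textsl{scalarization sets} are
\begin{equation}\label{3.2}
  \mathfrak{S}^{(k)}_{a,b}(f):=\{y\in[0,k\epsilon]:\;
  f-a-yb\in K^{\epsilon}_{b}(\eta)\},\quad f\in D.
\end{equation}
With $\sup\emptyset=-\infty$, the \textsl{scalarization functions} and their
optimal values are
\begin{equation}\label{3.3}
  \phi^{(k)}_{a,b}(f):=\sup\mathfrak{S}^{(k)}_{a,b}(f),\qquad
  V^{(k)}_{a,b}:=\sup_{f\in D}\phi^{(k)}_{a,b}(f).
\end{equation}
Thus $V^{(k)}_{a,b}$ is the supremum of those $y\in[0,k\epsilon]$ for which the
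moving cone $a+yb+K^{\epsilon}_{b}(\eta)$ meets $D$; in particular, it is
nondecreasing in $k$. The \textsl{scalarization-implied boundary} is
\begin{equation}\label{3.4}
  \pd_{\rm s}D:=\big\{f\in D:\;
  \phi^{(k)}_{a,b}(f)=V^{(k)}_{a,b}=V^{(k+1)}_{a,b}>-\infty
  \text{ for some }a,b,k\big\}.
\end{equation}

\begin{remark}\label{rem:1}
The condition ``$>-\infty$'' says that the maximizer $f$ is feasible. It is
implicit in \cite{MXZ25}, whose proof takes the optimal value to be an element
of $\mathfrak{S}^{(k)}_{a,b}(f)$. It cannot be dropped: if $D$ is bounded and
$a$ is far from $D$, all scalarization sets of levels $1$ and $2$ are empty, and
every point of $D$ would qualify.
\qed
\end{remark}

\begin{theorem}[Ma--Xia--Zhang]\label{thm:1}
If Assumption \ref{as:1} holds, then $\pd D=\pd_{\rm s}D$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $f\in\pd D$, and take $a=f$ and $b=\nu_{f}$. For
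$0<y\leq2\epsilon$, (\ref{2.2}) and the triangle inequality give
$yb+K^{\epsilon}_{b}(\eta)\subset\breve{K}^{r}_{b}(\eta)$, so
$a+yb+K^{\epsilon}_{b}(\eta)$ misses $D$ by (\ref{3.1}). Since also
$0\in\mathfrak{S}^{(1)}_{a,b}(f)$, we obtain
\begin{equation}\label{3.5}
  0\leq\phi^{(1)}_{a,b}(f)\leq V^{(1)}_{a,b}\leq V^{(2)}_{a,b}\leq0.
\end{equation}
Hence $f\in\pd_{\rm s}D$.

\textbf{Step 2.} Let $f\in\Int D$, and let $a,b,k$ be arbitrary. Choose
$t\in(0,\epsilon)$ with $f+tb\in D$. Replacing $(f,y)$ by $(f+tb,y+t)$ does not
change $f-a-yb$, so
$\mathfrak{S}^{(k)}_{a,b}(f)+t\subset\mathfrak{S}^{(k+1)}_{a,b}(f+tb)$. Taking
suprema,
\begin{equation}\label{3.6}
  \phi^{(k)}_{a,b}(f)+t\leq\phi^{(k+1)}_{a,b}(f+tb)\leq V^{(k+1)}_{a,b}.
\end{equation}
Thus $\phi^{(k)}_{a,b}(f)$ and $V^{(k+1)}_{a,b}$ cannot be the same real number,
and $f\notin\pd_{\rm s}D$.
\end{proof}

\begin{remark}\label{rem:2}
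The proof also covers the untruncated case $r=\infty$ discussed in
\cite[\S3]{MXZ25}. One reads $[0,k\epsilon]$ as $[0,\infty)$ and notes that
$\phi^{(k)}_{a,b}(f)\leq\langle f-a,b\rangle<\infty$.
\qed
\end{remark}

\section{Comparison with the original argument}\label{sec:4}

In its first step, the proof in \cite{MXZ25} computes the scalarization sets at
levels $1$ and $2$ separately, appealing to pointedness of the cone. The chain
(\ref{3.5}) needs a single upper bound and no pointedness (which is unavailable
when $\eta=1$ and $m\geq2$).

The substantial change is in the second step. Starting from an interior point
$f\in\pd_{\rm s}D$ with optimal value $y$, the argument in \cite{MXZ25}
\begin{enumerate}
  \item[(i)] uses compactness to get $\beta:=f-a-yb\in K^{\epsilon}_{b}(\eta)$;
  \item[(ii)] changes the base $a$ so that $\beta\in K^{\epsilon/2}_{b}(\eta)$;
  \item[(iii)] perturbs $f$ by a vector of $\breve{K}^{\epsilon/2}_{b}(\eta)$,
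  which moves $\beta$ into $\breve{K}^{\epsilon}_{b}(\eta)$;
  \item[(iv)] increases $y$ slightly while remaining in that set;
  \item[(v)] distinguishes whether or not the new value exceeds $k\epsilon$.
\end{enumerate}
Inequality (\ref{3.6}) replaces all five operations.

Removing (ii) matters for rigor as well as length. A new base gives new optimal
values, and it is not checked in \cite{MXZ25} that the equalities in (\ref{3.4})
persist. The next remark shows that they need not persist for a general point of
$\pd_{\rm s}D$, so (ii) would require an argument of its own.

\begin{remark}\label{rem:3}
Let $\eta=1$, $b=(0,1)$, and $D=\{g\in\mathbb{R}^{2}:\;g_{1}\geq0,\;g_{2}\leq
g_{1}\}$, which is convex and so satisfies Assumption \ref{as:1}. For
$a=(-\epsilon,0)$ and $g\in D$, the bound $\|g-a-yb\|\leq\epsilon$ forces
$g_{1}=0$ and $y=g_{2}\leq0$. Hence the equalities in (\ref{3.4}) hold at $f=\0$,
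with value $0$. Now let $a'$ be any base such that
$y=\phi^{(k)}_{a',b}(\0)$ is finite and
$\beta=-a'-yb\in K^{\epsilon/2}_{b}(\eta)$. The point
$g=(\epsilon/2,\epsilon/2)\in D$ satisfies
\begin{equation*}
  g-a'-(y+\epsilon/2)b=\beta+(\epsilon/2,0)\in K^{\epsilon}_{b}(\eta).
\end{equation*}
Therefore $V^{(k+1)}_{a',b}\geq y+\epsilon/2$, and the equalities fail for $a'$.
\qed
\end{remark}

\section{Extension to normed spaces}\label{sec:5}

Let $D$ now be a nonempty closed subset of a real normed space $\mathcal{X}$. Let
$\mathcal{F}$ be any family of pairs $(b,K)$, where $K\subset\mathcal{X}$ is a
convex cone containing $\0$ and $b\in\Int K$ is a unit vector. Fix
$r\in(0,\infty)$ and $\epsilon=r/3$. Define $\pd_{\rm s}D$ by
(\ref{3.2})--(\ref{3.4}), with $a\in\mathcal{X}$, $(b,K)\in\mathcal{F}$, and
$\overline{B}(\epsilon)\cap K$ in place of $K^{\epsilon}_{b}(\eta)$.

\begin{theorem}\label{thm:2}
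Suppose that for each $f\in\pd D$ there is $(b,K)\in\mathcal{F}$ such that
$f+(\overline{B}(r)\cap\Int K)$ misses $D$. Then $\pd D=\pd_{\rm s}D$.
\end{theorem}

\begin{proof}
The inclusion (\ref{2.2}) holds for every $(b,K)\in\mathcal{F}$, for the reason
given there. Step 1 in the proof of Theorem \ref{thm:1} uses only this inclusion,
the triangle inequality, the exterior cone, and $\0\in K$. Step 2 uses nothing
about $K$. Both steps therefore apply as written.
\end{proof}

In a Hilbert space, we may take $\mathcal{F}=\{(b,K_{b}(\eta)):\;\|b\|=1\}$.
This gives the $\mathbb{L}^{2}$ assertion of \cite[Thm.~5.4]{MXZ25}.

The other assertion of that theorem concerns the space $\mathcal{C}_{\rm b}$ of
bounded continuous functions on a closed convex Euclidean domain, with the
uniform norm. There the exterior cone condition \cite[Assumption~5.3]{MXZ25} uses
the cones $K_{\nu}(\eta)$ given by (\ref{2.1}), where $\nu$ is a signed Radon
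measure of total variation $1$ and $\langle\beta,\nu\rangle=\int\beta\dd\nu$. The
total variation is the supremum of $\langle b,\nu\rangle$ over unit vectors $b$,
so each such $\nu$ admits a unit vector $b$ with $\langle b,\nu\rangle>1-\eta$,
and then $b\in\Int K_{\nu}(\eta)$. Under that same condition, Theorem
\ref{thm:2} thus characterizes $\pd D$ through the family of all these pairs
$(b,K_{\nu}(\eta))$.

In \cite{MXZ25}, however, the scalarization uses only the pairs
\begin{equation}\label{5.1}
  (b,K_{\mathfrak{b}}(\eta)),\qquad\|b\|=1,\qquad
  \mathfrak{b}(\mathrm{d}x)=c\,b(x)\dd x,\qquad
  c=\Big(\int b(x)^{2}\dd x\Big)^{-1}.
\end{equation}
With these pairs, boundary points can be missed.

\begin{proposition}\label{pro:1}
In $\mathcal{X}=\mathcal{C}_{\rm b}([0,1];\mathbb{R})$, let
$C=K_{\delta_{0}}(1/2)=\{g:\;\|g\|/2\leq g(0)\}$ and
$D=\mathcal{X}\setminus\Int C$. For every $r\in(0,\infty)$, condition
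(\ref{3.1}) holds with $\eta=1/2$ and $\nu_{f}=\delta_{0}$ at all $f\in\pd D$.
Yet $\0\in\pd D\setminus\pd_{\rm s}D$ for the family (\ref{5.1}).
\end{proposition}

\begin{proof}
Since $C$ is a closed convex cone, $\pd D\subset C$ and $C+\Int C\subset\Int C$,
which gives (\ref{3.1}). Positive constant functions lie in $\Int C$ and
negative ones lie in $D$, so $\0\in\pd D$.

Suppose that $y=\phi^{(k)}_{a,b}(\0)=V^{(k+1)}_{a,b}$ is finite. The set
$L=\overline{B}(\epsilon)\cap K_{\mathfrak{b}}(1/2)$ is closed, so
$\beta^{\circ}:=-a-yb\in L$. For $\beta\in L$ and $t\in(0,\epsilon)$, the point
$g=\beta-\beta^{\circ}+tb$ satisfies $g-a-(y+t)b=\beta$. It cannot belong to $D$,
as that would give $V^{(k+1)}_{a,b}\geq y+t$. Letting $t\downarrow0$ yields
$\beta-\beta^{\circ}\in C$, and hence
\begin{equation*}
  \|\beta-\beta^{\circ}\|/2\leq\beta(0)-\beta^{\circ}(0)\leq\beta(0)+\epsilon,
  \quad\beta\in L.
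\end{equation*}
In particular, at most one $\beta\in L$ has $\beta(0)=-\epsilon$.

On the other hand, put $h=1/(4c)\in(0,1/4]$. Every
$\beta\in\overline{B}(\epsilon)$ that agrees with $\epsilon b$ on $[h,1]$ belongs
to $L$, because
\begin{equation*}
  \langle\beta,\mathfrak{b}\rangle
  =\epsilon+c\int_{0}^{h}(\beta-\epsilon b)\,b\dd x
  \geq\epsilon-2\epsilon ch=\epsilon/2\geq\|\beta\|/2.
\end{equation*}
Infinitely many such functions have $\beta(0)=-\epsilon$: prescribe any value in
$[-\epsilon,\epsilon]$ at $h/2$ and interpolate linearly on $[0,h/2]$ and
$[h/2,h]$. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:6}

The two inclusions in Theorem \ref{thm:1} have separate causes. The inclusion
$\pd_{\rm s}D\subset\pd D$ follows from translation alone. It holds for every
closed $D$, and would hold with any set in place of the spherical cone. The
exterior cone condition is needed only for $\pd D\subset\pd_{\rm s}D$, where it
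supplies a cone that leaves $D$ as soon as it moves. Neither dimension nor
reflexivity plays a role, provided that the exterior cones are among those used
in the scalarization (Theorem \ref{thm:2}).

\end{document}
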